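\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\innp}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\rms}[1]{\| #1 \|_{\mathrm{rms}}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\ueta}{\underline{\eta}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Stochastic Halpern Iteration via Running Means:\\ A Short Proof for Stochastic Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

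\begin{document}
\maketitle

\begin{abstract}
Cai, Song, Guzm\'an, and Diakonikolas proved that Halpern iteration with recursive variance reduction reaches operator norm $\epsilon$ on stochastic Lipschitz monotone problems using $\co(1/\epsilon^3)$ oracle queries. We give a short, self-contained proof of their theorem, for the same algorithm, under the same assumptions, and with constants that are no larger. The proof treats the iterates and the operator values as running means and applies Welford's formula for a sample covariance. This one identity replaces the potential functions of the original analysis and removes its reliance on a tuned step size recursion. The results for cocoercive operators and for sharp operators follow in a few lines each.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many min-max problems and games in machine learning amount to finding a zero $u^*$ of a monotone $L$-Lipschitz operator $F:\rr^d\to\rr^d$. Usually $F$ is an expectation, and an algorithm sees only samples of it, with variance at most $\sigma^2$. The basic question is how many samples are needed to make $\norm{F(u)}$ small, starting at distance $D$ from $u^*$.

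\citet{cai2022} showed that $\co((\sigma^2LD+L^3D^3)/\epsilon^3)$ samples suffice for accuracy $\epsilon$, where earlier bounds were of order $1/\epsilon^4$. Their methods are easy to state: each is a variant of the iteration of \citet{halpern1967}, driven by the PAGE estimator of \citet{li2021}. Their analysis is long, and the purpose of this paper is to simplify it.

\subsection{Contributions}

We reprove the three convergence results of \citet{cai2022} without changing the algorithms. Every fact we use is proved here.
\begin{enumerate}
\item[(i)] For cocoercive operators (their Theorem~3.1 and Corollary~3.4), the rate follows from a single chain of inequalities. The bound improves from $76LD/k+4\sqrt{2/3}\,\epsilon$ to $2LD/(k+1)+\epsilon$.
\item[(ii)] For Lipschitz monotone operators (their Theorem~4.1, the main result), we recover the rate and the oracle complexity for every admissible initial step size $\eta_0$. The leading constant $\Lambda_0$ is the same. Their noise constant $\Lambda_1$, which is at least $20$ and diverges as $\eta_0\to0$, is replaced by $20$.
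\item[(iii)] For sharp operators (their Theorem~5.1), their restart argument applies directly to the bounds in~(ii).
\end{enumerate}

\subsection{Techniques}

Every sequence $u_0,u_1,\dots$ is the running mean of another sequence, namely $x_j=(j+1)u_j-ju_{j-1}$. In the same way, $F(u_j)$ is the running mean of a sequence $y_j$. In these variables, the noiseless Halpern iteration is the plain forward step $x_{j+1}=x_j-y_j/L$. If $F$ is affine, then $y_j=F(x_j)$. In general this fails, but Welford's formula shows that the inequality one wants from monotonicity survives after summation:
\[
\sum_{j=0}^k\innp{y_j,x_j-u^*}\ge0 .
\]
Cocoercivity survives too. The usual telescoping argument for a forward or an optimistic step then shows that $y_0+\dots+y_k$ stays bounded. This sum equals $(k+1)F(u_k)$, so its boundedness is the $1/k$ rate.

We invoke monotonicity at the same pairs of points, and with the same weights, as the potential function proofs. The saving comes from applying Welford's formula a second time, to the operator values or their estimates. This cancels the lower-order terms that a step-by-step analysis must absorb at every iteration. In \citet{cai2022}, those terms require an induction on the rate in the cocoercive case. In the Lipschitz case they are handled by a potential with three parameter sequences, together with a step size recursion that turns a quadratic form into a perfect square. We need none of these devices. In particular, our argument covers all nonincreasing step sizes in $[\eta_0/2,\eta_0]$, including constant ones. Running means also move slowly, which gives the bound on the batch sizes.

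\subsection{Related work}

\paragraph{Halpern iteration.}
The $1/k$ rate for nonexpansive maps is due to \citet{sabach2017} and \citet{lieder2021}. Lieder's proof already sums the inequalities between consecutive iterates with weights $j(j+1)$. The potential function approach of \citet{diakonikolas2020} was extended to two-step methods by \citet{yoon2021} and \citet{trandinh2021}. The iteration and step size rule in Section~\ref{sec:mono} come from the latter paper. Deterministic anchored methods with a constant step are analyzed by \citet{yoon2021} and \citet{caizheng2023}. \citet{chen2026} gives a unified deterministic analysis by tracking a Tikhonov regularization, for methods whose anchor weights or anchor placement differ from those studied here.

\paragraph{Stochastic and inexact settings.}
The result closest to Section~\ref{sec:coco} is by \citet{liang2024}. For cocoercive operators they prove a bound of the form~\eqref{eq:coco-path}, with constants $7$ and $10$ in place of $2$ and $1$, and combine it with PAGE. Other algorithms now have better guarantees. \citet{chenluo2024} obtain $\widetilde\co(\sigma^2/\epsilon^2+LD/\epsilon)$ by recursive regularization. \citet{leekim2026} obtain $\co((\sigma^2+L^2D^2)/\epsilon^2)$ using a potential function and tuned schedules. \citet{yoonloizou2026} reach $\co(1/\epsilon^3)$ without variance reduction when the oracle is cocoercive in expectation. We claim no new order of complexity.

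\paragraph{Averaging and optimism.}
Lemma~\ref{lem:welford} is the classical identity behind the updating formula of \citet{welford1962} and the Helmert transformation. It is well known that Halpern iterates of a linear map are Ces\`aro means; see, e.g., \citet{wittmann1992}. Querying an oracle at running means is also the idea behind the methods of \citet{nesterov2015} and \citet{cutkosky2019}. Absorbing prediction errors into the negative terms of a three-point identity, as we do in Lemma~\ref{lem:path}, is the standard analysis of optimistic methods \citep{popov1980,rakhlin2013}. We are not aware of an earlier use of Welford's formula to carry these arguments over to Halpern iteration with a nonlinear operator.

\section{Preliminaries}\label{sec:prelim}

We work in $\rr^d$ with an inner product and the norm it induces. For a random vector $X$, we write $\rms{X}=(\ee\norm{X}^2)^{1/2}$. This is a norm, and $\ee\norm{X}\le\rms{X}$.

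\paragraph{Monotone operators.}
For $\gamma\ge0$, the operator $F$ is $\gamma$-cocoercive if
\[
\innp{F(u)-F(v),u-v}\ge\gamma\norm{F(u)-F(v)}^2\qquad\text{for all }u,v\in\rr^d .
\]
The case $\gamma=0$ is monotonicity. Throughout, $F$ is monotone and $L$-Lipschitz. As in the theorems being reproved, the problem is unconstrained and has a solution $u^*$, so $F(u^*)=0$. The initial point is $u_0$, and $D=\norm{u_0-u^*}$. Bounds written in powers of $LD/\epsilon$ refer to the range $\epsilon\le LD$, since otherwise $\norm{F(u_0)}<\epsilon$ already.

\paragraph{Oracle model.}
We keep the three assumptions of \citet{cai2022}. Each evaluation of $\hF$ counts as one query.

\begin{assumption}\label{as:var}
For all $u$, $\ee_z[\hF(u,z)]=F(u)$ and $\ee_z\norm{\hF(u,z)-F(u)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}
The same sample $z$ may be used at several query points.
\end{assumption}
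\begin{assumption}\label{as:lip}
For all $u,v$, $\ee_z\norm{\hF(u,z)-\hF(v,z)}^2\le L^2\norm{u-v}^2$.
\end{assumption}

\paragraph{The PAGE estimator.}
Let $w_0,w_1,\dots$ be query points, each determined by the randomness drawn before it is queried. Given $\epsilon>0$, set
\[
p_j=\min\Big\{1,\frac2{j+1}\Big\},\qquad
S_1^{(j)}=\Big\lceil\frac{8\sigma^2}{p_j\epsilon^2}\Big\rceil,\qquad
S_2^{(j)}=\Big\lceil\frac{8L^2\norm{w_j-w_{j-1}}^2}{p_j^2\epsilon^2}\Big\rceil .
\]
Using a fresh coin and fresh independent samples $z_i$, define
\begin{equation}\label{eq:page}
\tF(w_j)=\begin{cases}
\frac1{S_1^{(j)}}\sum_{i=1}^{S_1^{(j)}}\hF(w_j,z_i)&\text{with probability }p_j,\\[4pt]
\tF(w_{j-1})+\frac1{S_2^{(j)}}\sum_{i=1}^{S_2^{(j)}}\big(\hF(w_j,z_i)-\hF(w_{j-1},z_i)\big)&\text{otherwise.}
\end{cases}
\end{equation}
If $\sigma=0$ we take $S_1^{(j)}=1$, and if $w_j=w_{j-1}$ the correction term is zero. The next lemma is the standard PAGE calculation \citep{li2021,cai2022}. Its proof is in Appendix~\ref{app:prelim}.

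\begin{lemma}\label{lem:page}
For all $j\ge0$, $\ee\norm{\tF(w_j)-F(w_j)}^2\le\epsilon^2/(j+2)$. The expected number of queries used for $\tF(w_0),\dots,\tF(w_n)$ is at most
\[
(n+1)\Big(2+\frac{8\sigma^2}{\epsilon^2}\Big)+\frac{4L^2}{\epsilon^2}\sum_{j=1}^nj^2\,\ee\norm{w_j-w_{j-1}}^2 .
\]
\end{lemma}

\paragraph{Running means.}
For vectors $s_0,\dots,s_k$, let $\partial s_0=s_0$ and $\partial s_j=(j+1)s_j-js_{j-1}$. Then $s_j$ is the mean of $\partial s_0,\dots,\partial s_j$. Adding a fixed vector to every $s_j$ adds the same vector to every $\partial s_j$.

\begin{lemma}[Welford's formula]\label{lem:welford}
For any vectors $s_0,\dots,s_k$ and $t_0,\dots,t_k$,
\[
\sum_{j=0}^k\innp{\partial s_j,\partial t_j}=(k+1)\innp{s_k,t_k}+\sum_{j=1}^kj(j+1)\innp{s_j-s_{j-1},t_j-t_{j-1}} .
\]
\end{lemma}
\begin{proof}
For $j\ge1$, expanding both sides shows that
\[
\innp{\partial s_j,\partial t_j}=(j+1)\innp{s_j,t_j}-j\innp{s_{j-1},t_{j-1}}+j(j+1)\innp{s_j-s_{j-1},t_j-t_{j-1}} .
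\]
Sum over $1\le j\le k$ and add $\innp{s_0,t_0}$.
\end{proof}

Given points $u_0,u_1,\dots$, we use the following notation in the rest of the paper, with $a_{-1}=0$:
\[
f_j=F(u_j),\qquad a_j=(j+1)f_j,\qquad x_j=\partial u_j,\qquad y_j=\partial f_j=a_j-a_{j-1}.
\]

\begin{corollary}\label{cor:key}
If $F$ is $\gamma$-cocoercive with $\gamma\ge0$, then for any points $u_0,\dots,u_k$,
\[
\sum_{j=0}^k\Big(\innp{y_j,u_0-x_j}+\gamma\norm{y_j}^2\Big)\le D\norm{a_k}.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:welford} to $s_j=f_j$ and $t_j=u_j-u^*-\gamma f_j$. Every term on the right is nonnegative, by cocoercivity and $F(u^*)=0$. Hence $\sum_j\innp{y_j,x_j-u^*-\gamma y_j}\ge0$. Subtract this from $\sum_j\innp{y_j,u_0-u^*}=\innp{a_k,u_0-u^*}\le D\norm{a_k}$.
\end{proof}

\section{Stochastic Halpern Iteration in the Cocoercive Setup}\label{sec:coco}

We begin with the cocoercive case, where the idea is easiest to see. Section~\ref{sec:mono} does not depend on this section. The iteration is
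\begin{equation}\label{eq:halpern}
u_k=\frac1{k+1}u_0+\frac k{k+1}\Big(u_{k-1}-\frac1L\tF(u_{k-1})\Big),\qquad k\ge1,
\end{equation}
where $\tF$ is any estimator, possibly biased. Write $e_j=\tF(u_j)-F(u_j)$ and $e_{-1}=0$.

\begin{theorem}\label{thm:coco}
Let $F$ be $\frac1L$-cocoercive. For all $k\ge0$, the iterates~\eqref{eq:halpern} satisfy
\begin{equation}\label{eq:coco-path}
(k+1)\norm{F(u_k)}\le2LD+\Big(\sum_{j=1}^kj^2\norm{e_{j-1}}^2\Big)^{1/2}.
\end{equation}
In particular, if $\ee\norm{e_0}^2\le\epsilon^2/8$ and $\ee\norm{e_j}^2\le\epsilon^2/j$ for $j\ge1$, then $\rms{F(u_k)}\le\frac{2LD}{k+1}+\epsilon$.
\end{theorem}
\begin{proof}
The iteration says that $L(u_0-x_j)=a_{j-1}+je_{j-1}$. Corollary~\ref{cor:key} with $\gamma=1/L$ gives
\begin{align*}
2LD\norm{a_k}&\ge\sum_{j=0}^k\Big(2\innp{y_j,a_{j-1}+je_{j-1}}+2\norm{y_j}^2\Big)\\
&=\sum_{j=0}^k\Big(\norm{a_j}^2-\norm{a_{j-1}}^2+\norm{y_j+je_{j-1}}^2-j^2\norm{e_{j-1}}^2\Big)
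\ge\norm{a_k}^2-\sum_{j=1}^kj^2\norm{e_{j-1}}^2 .
\end{align*}
Solving for $\norm{a_k}$ yields~\eqref{eq:coco-path}. Under the variance bounds, $j^2\ee\norm{e_{j-1}}^2\le2j\epsilon^2$, so the sum in~\eqref{eq:coco-path} has expectation at most $(k+1)^2\epsilon^2$.
\end{proof}

\begin{corollary}
Let $F$ be $\frac1L$-cocoercive, and run~\eqref{eq:halpern} with the estimator~\eqref{eq:page} for $N$ iterations, where $2LD/\epsilon\le N=\co(LD/\epsilon)$. Then $\ee\norm{F(u_N)}\le2\epsilon$, and the expected number of queries is $\co\big((\sigma^2LD+L^3D^3)/\epsilon^3\big)$.
\end{corollary}
\begin{proof}
The accuracy follows from Lemma~\ref{lem:page} and Theorem~\ref{thm:coco}. They also give $\rms{a_{j-1}+je_{j-1}}\le2LD+2j\epsilon=\co(LD)$ for $j\le N$. By Lemma~\ref{lem:welford} with $s_j=t_j=u_j-u_0$,
\[
L^2\sum_{j=1}^Nj^2\,\ee\norm{u_j-u_{j-1}}^2\le L^2\sum_{j=1}^N\ee\norm{x_j-u_0}^2=\sum_{j=1}^N\ee\norm{a_{j-1}+je_{j-1}}^2=\co(NL^2D^2).
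\]
Insert this into the query bound of Lemma~\ref{lem:page}.
\end{proof}

\section{Lipschitz Monotone Setup}\label{sec:mono}

Now $F$ is only monotone and $L$-Lipschitz. The method E-Halpern \citep[Algorithm~2]{cai2022} sets $v_{-1}=u_0$ and, for $k\ge0$,
\begin{equation}\label{eq:ehalpern}
v_k=\frac{u_0+(k+1)u_k}{k+2}-\eta_k\tF(v_{k-1}),\qquad
u_{k+1}=\frac{u_0+(k+1)u_k}{k+2}-\eta_k\tF(v_k).
\end{equation}
Here $\tF(v_{-1})$ is the mean of $S_1^{(0)}$ independent queries at $u_0$, and $\tF(v_0),\tF(v_1),\dots$ are given by~\eqref{eq:page}. With $M=9L^2$ and $0<\eta_0\le\frac1{3\sqrt3L}$, the step size rule of that algorithm can be written as
\begin{equation}\label{eq:steps}
\eta_k=\Big(1-\frac1{k(k+2)}\cdot\frac{M\eta_{k-1}^2}{1-M\eta_{k-1}^2}\Big)\eta_{k-1},\qquad k\ge1 .
\end{equation}
The constants in the original theorem are
\[
\ueta=\frac{\eta_0(1-2M\eta_0^2)}{1-M\eta_0^2},\qquad
\Lambda_0=\frac{4(1+L^2\eta_0\ueta)D^2}{\ueta^2},\qquad
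\Lambda_1=\frac{5(1+M\eta_0\ueta)}{M\ueta^2}.
\]
Since $0<\ueta\le\eta_0$ and $M\eta_0^2\le\frac13$, we have $\Lambda_1\ge15+5=20$. The next statement therefore contains Theorem~4.1 of \citet{cai2022}.

\begin{theorem}\label{thm:mono}
For any $u_0\in\rr^d$, $\epsilon>0$, and $k\ge0$, E-Halpern satisfies
\begin{equation}\label{eq:rate}
\ee\Big[\norm{F(u_k)}^2+2L^2\norm{u_k-v_{k-1}}^2\Big]\le\frac{\Lambda_0}{(k+1)(k+2)}+20\epsilon^2 .
\end{equation}
The expected number of queries in the first $n\ge1$ iterations is
\begin{equation}\label{eq:cost}
\co\Big(\frac{n(\sigma^2+L^2D^2)}{\epsilon^2}+n^3\Big).
\end{equation}
In particular, after $N=\lceil\sqrt{\Lambda_0/\Lambda_1}/\epsilon\rceil=\co(LD/\epsilon)$ iterations, the left side of~\eqref{eq:rate} is at most $2\Lambda_1\epsilon^2$, and the expected number of queries is $\co\big((\sigma^2LD+L^3D^3)/\epsilon^3\big)$. All implied constants are absolute.
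\end{theorem}

The proof rests on a deterministic lemma in which the estimates are arbitrary vectors. Define
\[
h_j=\tF(v_{j-1}),\qquad c_j=(j+1)h_j,\qquad \ce_k=\sum_{j=0}^k(j+1)^2\norm{h_j-F(v_{j-1})}^2,
\]
and $c_{-1}=0$. We think of $h_j$ as a prediction of $f_j$, and of $c_j$ as a prediction of $a_j$. For $j\ge1$, the iteration~\eqref{eq:ehalpern} becomes
\begin{equation}\label{eq:unavg}
u_0-x_j=\eta_{j-1}c_j,\qquad u_j-v_{j-1}=-\eta_{j-1}(h_j-h_{j-1}).
\end{equation}

\begin{lemma}\label{lem:path}
Consider~\eqref{eq:ehalpern} with any step sizes such that $\frac1{3\sqrt3L}\ge\eta_0\ge\eta_1\ge\dots\ge\ueta\ge\eta_0/2>0$. Let $\Gamma=4D^2/\ueta^2+4\eta_0\innp{f_0,h_0}/\ueta$. Then for all $k\ge0$,
\[
(k+1)(k+2)\Big(\norm{f_k}^2+2L^2\norm{u_k-v_{k-1}}^2\Big)\le\Gamma+40\ce_k
\qquad\text{and}\qquad
\norm{c_k}^2\le2\Gamma+90\ce_k .
\]
\end{lemma}
\begin{proof}
We prove three inequalities between the sums
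\[
Q=\sum_{j=0}^k\norm{c_j-a_j}^2,\qquad R=\sum_{j=0}^k\norm{c_j-a_{j-1}}^2,\qquad H=\sum_{j=1}^kj(j+1)\norm{h_j-h_{j-1}}^2 .
\]

\emph{Monotonicity.} Put $\eta_{-1}=\eta_0$. Apply Corollary~\ref{cor:key} with $\gamma=0$, use~\eqref{eq:unavg} and $x_0=u_0$, and add $\eta_0\innp{y_0,c_0}=\eta_0\innp{f_0,h_0}$ to both sides:
\[
\sum_{j=0}^k\eta_{j-1}\innp{y_j,c_j}\le D\norm{a_k}+\eta_0\innp{f_0,h_0}.
\]
We have $2\innp{y_j,c_j}=\norm{a_j}^2-\norm{a_{j-1}}^2+\norm{c_j-a_{j-1}}^2-\norm{c_j-a_j}^2$. The step sizes are nonincreasing and lie in $[\ueta,2\ueta]$, so the left side is at least $\frac12\ueta(\norm{a_k}^2+R-2Q)$. Multiplying by $4/\ueta$ and using $4D\norm{a_k}/\ueta\le\norm{a_k}^2+4D^2/\ueta^2$, we get
\begin{equation}\label{eq:one}
\norm{a_k}^2+2R\le\Gamma+4Q .
\end{equation}

\emph{Welford's formula for the predictions.} The shifted sequence $s_j=h_j+(f_k-h_k)$ has the same increments as $h_j$ and ends at $s_k=f_k$. Moreover,
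\[
\partial s_j=(c_j-a_{j-1})+(a_{j-1}-c_{j-1})+\frac{a_k-c_k}{k+1}.
\]
Lemma~\ref{lem:welford} and the inequality $\norm{p+q+r}^2\le2\norm p^2+4\norm q^2+4\norm r^2$ give
\begin{equation}\label{eq:two}
(k+1)\norm{f_k}^2+H=\sum_{j=0}^k\norm{\partial s_j}^2\le2R+4Q .
\end{equation}

\emph{Lipschitz continuity.} By Young's inequality,
\[
\norm{h_j-f_j}^2\le\tfrac54L^2\norm{u_j-v_{j-1}}^2+5\norm{h_j-F(v_{j-1})}^2 .
\]
Here $u_0=v_{-1}$, and for $j\ge1$, \eqref{eq:unavg} gives $L^2\norm{u_j-v_{j-1}}^2\le\frac1{27}\norm{h_j-h_{j-1}}^2$. Multiply by $(j+1)^2$, which is at most $2j(j+1)$ for $j\ge1$, and sum:
\begin{equation}\label{eq:three}
Q\le\tfrac5{54}H+5\ce_k .
\end{equation}

Add~\eqref{eq:one} and~\eqref{eq:two}, so that $R$ cancels, and bound $8Q$ by~\eqref{eq:three}. The result is
\[
(k+1)(k+2)\norm{f_k}^2+\tfrac7{27}H\le\Gamma+40\ce_k .
\]
The first claim follows because $2(k+1)(k+2)L^2\norm{u_k-v_{k-1}}^2\le\frac6{27}H$. This is trivial for $k=0$, and for $k\ge1$ it follows from $k+2\le3k$ by keeping only the last term of $H$. The second claim follows because $\norm{c_k}^2\le2\norm{a_k}^2+2Q\le2\norm{a_k}^2+\frac5{27}H+10\ce_k$.
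\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $\tau=M\eta_0^2/(1-M\eta_0^2)\le\frac12$. By~\eqref{eq:steps}, the step sizes stay positive and $0\le\eta_{k-1}-\eta_k\le\frac{\tau\eta_0}{k(k+2)}$. Since $\sum_{k\ge1}\frac1{k(k+2)}<1$, we get $\eta_k\ge(1-\tau)\eta_0=\ueta\ge\eta_0/2$. Thus Lemma~\ref{lem:path} applies.

The estimate $h_0$ is unbiased, so $\ee\innp{f_0,h_0}=\norm{f_0}^2\le L^2D^2$ and $\ee\Gamma\le\Lambda_0$. Also $\ee\norm{h_j-F(v_{j-1})}^2\le\epsilon^2/(j+1)$, by Assumption~\ref{as:var} for $j=0$ and by Lemma~\ref{lem:page} for $j\ge1$. Hence $\ee\,\ce_k\le\frac12(k+1)(k+2)\epsilon^2$, and the first claim of Lemma~\ref{lem:path} gives~\eqref{eq:rate}.

The second claim gives $\rms{c_j}\le C$ for all $j\le n$, where $C^2=2\Lambda_0+45(n+1)(n+2)\epsilon^2$. Since $u_j$ is the mean of $x_0,\dots,x_j$, \eqref{eq:unavg} implies $\rms{u_0-u_j}\le\eta_0C$. For $1\le j\le n$, adding $v_j-u_j$ and $u_j-v_{j-1}$ yields
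\[
v_j-v_{j-1}=\frac{u_0-u_j}{j+2}-(\eta_j+\eta_{j-1})\frac{c_j}{j+1}+\eta_{j-1}\frac{c_{j-1}}j,
\qquad\text{so}\qquad j\rms{v_j-v_{j-1}}\le4\eta_0C .
\]
Because $\eta_0\le2\ueta$ and $L\eta_0\le1$, we have $L^2\eta_0^2C^2=\co(L^2D^2+n^2\epsilon^2)$. Lemma~\ref{lem:page} now gives~\eqref{eq:cost}, which also covers the $S_1^{(0)}$ queries spent on $h_0$.

Finally, $\Lambda_0/N^2\le\Lambda_1\epsilon^2$ by the choice of $N$, and $N=\co(LD/\epsilon)$ because $\Lambda_0/\Lambda_1\le\frac45MD^2$. Take $k=n=N$.
\end{proof}

\section{Restarts Under a Sharpness Condition}\label{sec:sharp}

Suppose in addition that $F$ is $\mu$-sharp, meaning that $\innp{F(u),u-u^*}\ge\mu\norm{u-u^*}^2$ for all $u$. Restarted E-Halpern \citep[Algorithm~3]{cai2022} sets $u^{(0)}=u_0$ and runs $T$ rounds. Round $t$ obtains $u^{(t)}$ from $u^{(t-1)}$ by $K$ iterations of E-Halpern with accuracy parameter $\epsilon'$, where
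\[
T=\Big\lceil\log_2\frac{\sqrt6D}{2\epsilon}\Big\rceil,\qquad
K=\Big\lceil\frac{4\sqrt{1+L^2\eta_0\ueta}}{\mu\ueta}\Big\rceil,\qquad
\epsilon'=\frac{\mu\epsilon}{2\sqrt{\Lambda_1}} .
\]
As in the original result, $L\eta_0$ is treated as a constant in this section. The proof, which is the restart argument of \citet{cai2022} applied to Theorem~\ref{thm:mono}, is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $0<\epsilon\le D$. Then $\ee\norm{u^{(T)}-u^*}^2\le\epsilon^2$ and $\ee\norm{F(u^{(T)})}^2\le L^2\epsilon^2$. The method performs $\co(\frac L\mu\log\frac{2D}\epsilon)$ iterations, and its expected number of queries is
\[
\co\Big(\frac{\sigma^2L\log(2D/\epsilon)+L^3D^2}{\mu^3\epsilon^2}\Big).
\]
\end{theorem}

\section{Conclusion}

The guarantees of \citet{cai2022} follow from standard telescoping arguments once the iterates are read as running means, with Welford's formula supplying the link. Corollary~\ref{cor:key} holds for an arbitrary sequence of points, so it is not tied to these algorithms. We do not know whether a weighted version of it would also shorten the analyses of the more recent methods with near-optimal complexity.

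\begin{thebibliography}{99}

\bibitem[Cai et~al.(2022)]{cai2022}
Xufeng Cai, Chaobing Song, Crist\'obal Guzm\'an, and Jelena Diakonikolas.
Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions.
In \emph{Proc.~NeurIPS'22}, 2022. arXiv:2203.09436.

\bibitem[Cai and Zheng(2023)]{caizheng2023}
Yang Cai and Weiqiang Zheng.
Doubly optimal no-regret learning in monotone games.
In \emph{Proc.~ICML'23}, 2023.

\bibitem[Chen and Luo(2024)]{chenluo2024}
Lesi Chen and Luo Luo.
Near-optimal algorithms for making the gradient small in stochastic minimax optimization.
\emph{Journal of Machine Learning Research}, 25(387):1--44, 2024.

\bibitem[Chen(2026)]{chen2026}
Zihao Chen.
A unifying view of anchoring via operator-side Tikhonov regularization.
arXiv:2605.30905, 2026.

\bibitem[Cutkosky(2019)]{cutkosky2019}
Ashok Cutkosky.
Anytime online-to-batch, optimism and acceleration.
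In \emph{Proc.~ICML'19}, 2019.

\bibitem[Diakonikolas(2020)]{diakonikolas2020}
Jelena Diakonikolas.
Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities.
In \emph{Proc.~COLT'20}, 2020.

\bibitem[Halpern(1967)]{halpern1967}
Benjamin Halpern.
Fixed points of nonexpanding maps.
\emph{Bulletin of the American Mathematical Society}, 73(6):957--961, 1967.

\bibitem[Lee and Kim(2026)]{leekim2026}
Sucheol Lee and Donghwan Kim.
Accelerated algorithms for stochastic monotone inclusions with fixed queries.
arXiv:2609.35631, 2026.

\bibitem[Li et~al.(2021)]{li2021}
Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{Proc.~ICML'21}, 2021.

\bibitem[Liang et~al.(2024)]{liang2024}
Ling Liang, Zusen Xu, Kim-Chuan Toh, and Jia-Jie Zhu.
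An inexact Halpern iteration with application to distributionally robust optimization.
arXiv:2402.06033, 2024.

\bibitem[Lieder(2021)]{lieder2021}
Felix Lieder.
On the convergence rate of the Halpern-iteration.
\emph{Optimization Letters}, 15(2):405--418, 2021.

\bibitem[Nesterov and Shikhman(2015)]{nesterov2015}
Yurii Nesterov and Vladimir Shikhman.
Quasi-monotone subgradient methods for nonsmooth convex minimization.
\emph{Journal of Optimization Theory and Applications}, 165(3):917--940, 2015.

\bibitem[Popov(1980)]{popov1980}
L.~D. Popov.
A modification of the Arrow--Hurwicz method for search of saddle points.
\emph{Mathematical Notes}, 28(5):845--848, 1980.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013}
Alexander Rakhlin and Karthik Sridharan.
Optimization, learning, and games with predictable sequences.
In \emph{Proc.~NeurIPS'13}, 2013.

\bibitem[Sabach and Shtern(2017)]{sabach2017}
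Shoham Sabach and Shimrit Shtern.
A first order method for solving convex bilevel optimization problems.
\emph{SIAM Journal on Optimization}, 27(2):640--660, 2017.

\bibitem[Tran-Dinh and Luo(2021)]{trandinh2021}
Quoc Tran-Dinh and Yang Luo.
Halpern-type accelerated and splitting algorithms for monotone inclusions.
arXiv:2110.08150, 2021.

\bibitem[Welford(1962)]{welford1962}
B.~P. Welford.
Note on a method for calculating corrected sums of squares and products.
\emph{Technometrics}, 4(3):419--420, 1962.

\bibitem[Wittmann(1992)]{wittmann1992}
Rainer Wittmann.
Approximation of fixed points of nonexpansive mappings.
\emph{Archiv der Mathematik}, 58(5):486--491, 1992.

\bibitem[Yoon and Loizou(2026)]{yoonloizou2026}
TaeHo Yoon and Nicolas Loizou.
Direct acceleration of stochastic root-finding without variance reduction and regularization.
arXiv:2608.12043, 2026.

\bibitem[Yoon and Ryu(2021)]{yoon2021}
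TaeHo Yoon and Ernest~K. Ryu.
Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm.
In \emph{Proc.~ICML'21}, 2021.

\end{thebibliography}

\appendix

\section{Proof omitted from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:page}]
Let $V_j=\ee\norm{\tF(w_j)-F(w_j)}^2$. Since $p_0=1$, we have $V_0\le\epsilon^2/8$. For $j\ge1$, condition on everything drawn before step $j$. In the first branch of~\eqref{eq:page}, the mean square error is at most $p_j\epsilon^2/8$, by Assumption~\ref{as:var}. In the second branch, the error is the previous error plus a mean-zero vector. By Assumption~\ref{as:lip} and the choice of $S_2^{(j)}$, this vector has second moment at most $p_j^2\epsilon^2/8$. By induction,
\[
V_j\le(1-p_j)V_{j-1}+\frac{p_j^2\epsilon^2}4\le\frac{(j-1)\epsilon^2}{(j+1)^2}+\frac{\epsilon^2}{(j+1)^2}\le\frac{\epsilon^2}{j+2}.
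\]
Step $0$ costs at most $1+8\sigma^2/\epsilon^2$ queries. For $j\ge1$ we have $(1-p_j)/p_j^2=(j^2-1)/4$, so the conditional expected cost of step $j$ is
\[
p_jS_1^{(j)}+2(1-p_j)S_2^{(j)}\le2+\frac{8\sigma^2+4j^2L^2\norm{w_j-w_{j-1}}^2}{\epsilon^2}.
\]
Take expectations and sum over $j$.
\end{proof}

\section{Proof omitted from Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sharpness and Lipschitz continuity give $\mu\norm{u-u^*}\le\norm{F(u)}\le L\norm{u-u^*}$. Let $\delta_t=\ee\norm{u^{(t)}-u^*}^2$. Applying~\eqref{eq:rate} to round $t$, conditionally on the earlier rounds, we get
\[
\mu^2\delta_t\le\frac{4(1+L^2\eta_0\ueta)}{\ueta^2K^2}\,\delta_{t-1}+\Lambda_1(\epsilon')^2\le\frac{\mu^2}4\big(\delta_{t-1}+\epsilon^2\big).
\]
Thus $\delta_t\le4^{-t}D^2+\epsilon^2/3$. In particular $\delta_T\le\epsilon^2$, which gives both accuracy claims.

Since $\mu\le L$, we have $K=\co(L/\mu)$, and $KT$ is as claimed. By~\eqref{eq:cost} and $\epsilon'=\Theta(\mu\epsilon)$, the expected cost of round $t$ is
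\[
\co\Big(\frac{\sigma^2L+L^3(\delta_{t-1}+\epsilon^2)}{\mu^3\epsilon^2}\Big).
\]
Sum over $t$, using $\sum_{t=1}^T(\delta_{t-1}+\epsilon^2)=\co(D^2+T\epsilon^2)=\co(D^2)$.
\end{proof}

\end{document}
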